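\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\begin{document}

\title{Local Optima of Sensor Deployment on Networks:\\ Why Leaving the Network Helps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To deploy sensors on a planar network, Greco, Gaeta and Piccoli first optimize their positions in the whole plane and then project them onto the network. They expected this relaxation to reduce the harm done by local optima. We prove that it removes the bad ones altogether. On every connected network without a right-angle T, every local optimum of the relaxed problem with $m$ active sensors is within a constant factor of the global optimum. The factor depends on the environment but not on $m$. The result holds for positive Lipschitz densities, for losses that grow like any power $\alpha>1$ of the distance, and for limited sensing radii. For sensors confined to the network, local optima can lose a factor of order $m^{\alpha}$, already on two segments forming an acute angle.

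The exception for right angles is necessary, but one extra trial move per sensor removes it. This gives a procedure that reaches a constant factor from every initial condition on every connected network. It may run on a collapsed network of mesh $m^{-2}$, and this order is sharp. The proofs rest on a Harnack inequality for the spacing of the sensors, which is carried across junctions by a dilation identity.
\end{abstract}

\section{Introduction}

Suppose that a thousand sensors are released on one road of a town, and that each keeps moving as long as a small step improves the coverage. One would like them to spread over all the roads. They may instead stop on the road where they started, because none of them gains by turning the corner. Buying more sensors then does nothing for the rest of the town. Suppose now that the same optimization is simulated with sensors that are free to cut across the blocks. This paper shows that they then find their way around the corners.

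\subsection{Static Deployment and the Quality of Local Optima}

Placing $m$ facilities so as to minimize a mean power of the distance to the nearest one is the quantization problem (\cite{GL}). Its critical points are the centroidal Voronoi tessellations (\cite{DFG}), and the usual way to find one is Lloyd's algorithm \cite{Lloyd}. Global optima for regular densities are known to be evenly spaced (\cite{Gruber}). This is proved by removing a facility from a crowded place and inserting it in an empty one, a comparison that says nothing about local optima.

On an interval with a log-concave density and a convex loss, the local optimum is unique (\cite{Kieffer}). For general data, Lloyd's algorithm can be arbitrarily bad (\cite{Kanungo}). The bad local optima of well-separated mixtures are described in \cite{QZC}. A network is neither an interval nor a union of separated clusters, and none of these results decides whether sensors pass through its junctions.

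\subsection{Dynamic Deployment and Approximation Guarantees}

The gradient laws of \cite{CMKB,CMB} are distributed and converge to critical points, with no bound on their quality. Their limit for many sensors on an interval is studied in \cite{CGI}. Constant factors are available when a facility may be exchanged for an arbitrary distant one (\cite{Arya,Kanungo}). In \cite{SAS} these exchanges are implemented in a distributed way, by passing offers along chains of robots. Those constants are universal, whereas ours depend on the environment. Our question is different: what is guaranteed by local optimality itself, when distant places are never compared?

\subsection{Network-like Environments and Contributions}

In \cite{GGP} the demand lies on a network of segments and distances are Euclidean. A first optimization lets the sensors move in $\R^2$ and replaces the network by a finite set of barycenters, the collapsed network. The sensors are then projected and optimized again on the network. The benefit of the first step is supported there by simulations. We are not aware of an earlier bound on the quality of the local optima of either step.

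Let the loss at distance $x$ be of order $x^\alpha$, so that the optimal total loss is of order $m^{-\alpha}$. We prove the following.

\begin{description}
\item[i)] If $\alpha>1$ and the network has no right-angle T, every local optimum in the plane without idle sensors has loss $O(m^{-\alpha})$ (Theorem~\ref{th:main}).
\item[ii)] For sensors confined to the network, there are local optima whose loss does not tend to zero. This happens, for instance, on every triangulation of points in general position (Theorem~\ref{th:trap}).
\item[iii)] On every connected network and for every $\alpha\ge1$, Lloyd's algorithm with one trial move per sensor, and with reuse of idle sensors, stops at loss $O((m^{-1}+\sqrt r)^{\alpha})$. Here $r$ is the mesh of the collapsed network. For $\alpha>1$, trial moves of an arbitrarily small fixed fraction of the local spacing give the same bound (Theorems~\ref{th:trial} and~\ref{th:alg}).
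\end{description}

The upper bounds have two parts. First, local optimality in the plane forbids cells that are long compared with the distance to the next sensor. Second, centroidal deployments without such cells have comparable spacing everywhere. The obstacle to the second part is a cascade of cells shrinking geometrically towards a junction, which could absorb any number of sensors. We exclude it with a dilation identity, in the spirit of the monotonicity formula for stationary varifolds \cite{Allard}.

Section~\ref{sec:prelim} fixes the model and section~\ref{sec:round} proves the spacing estimate. Sections~\ref{sec:coll} and~\ref{sec:full} apply it to collapsed and full networks. Section~\ref{sec:case} shows on three small networks that the main hypotheses are needed, and section~\ref{sec:concl} lists open questions. The dilation identity is in the appendix.

\section{Preliminaries and Problem Formulation\label{sec:prelim}}

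\begin{definition}
A network $\N\subset\R^2$ is a finite union of segments, called edges, that meet only at common endpoints, called vertices. The unit of length is chosen so that every edge has length at least $1$.
\end{definition}

\begin{assumption}
The network is connected. On each closed edge the density $\phi$ is positive and Lipschitz. The performance function is
\[
f(x)=f(0)-G(\min\{x,\rho\}),\qquad G(0)=0,\qquad G'(x)=x^{\alpha-1}k(x),
\]
where $\rho\in(0,\infty]$ is the sensing radius, $\alpha\ge1$, and $k$ is positive and of class $C^1$ on $[0,\infty)$.
\end{assumption}

The quadratic and Gaussian performance functions have $\alpha=2$. The $p$-median problem and the sigmoid used in \cite{GGP} have $\alpha=1$. We put $\omega(x)=G'(x)/x$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\N,\phi,f$ and on the parameters $K,\kappa$ introduced below, but never on the sensors, on their number or on the mesh.

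\begin{definition}
Let $\mu_0$ be arc length weighted by $\phi$. For $0<r\le1$, cut each edge of length $\ell$ into $\lceil\ell/r\rceil$ equal pieces and move the mass of each piece to its midpoint, called a barycenter. The resulting measure $\mu_r$ is the $r$-collapsed network. A demand point is a point of the support of $\mu_r$.
\end{definition}

For closed balls we have
\begin{equation}\label{eq:mass}
c(t+r)\le\mu_r(B(q,t))\le C(t+r).
\end{equation}
The upper bound always holds, and the lower bound holds when $q$ is a demand point and $t\le\diam\N$. Along an edge, replacing $\mu_0$ by $\mu_r$ changes an integral by at most $Cr$ times the total variation of the integrand.

For sensors $\PP=(p_1,\dots,p_m)\in(\R^2)^m$, $m\ge2$, let $D_1(q)\le D_2(q)$ be the two smallest distances from $q$ to the sensors. Both are $1$-Lipschitz in $q$. The multi-center function of \cite{GGP} equals $f(0)\mu_r(\N)-\J_r(\PP)$, where
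\[
\J_r(\PP)=\int G(\min\{D_1(q),\rho\})\,d\mu_r(q)
\]
is the \emph{loss}. Optima are minima of the loss, and approximation factors refer to it.

\begin{remark}\label{rem:cover}
By (\ref{eq:mass}), at least half of $\mu_0$ lies at distance $c/m$ or more from any $m$ sensors. So $\J_0\ge cm^{-\alpha}$ always. A deployment with $D_1\le C/m$ on $\N$ is therefore within a constant factor of the global optimum. Projecting each sensor to a nearest point of $\N$ at most doubles $D_1$ on $\N$. Hence a constant factor survives the projection, and any later descent of $\J_0$.
\end{remark}

\begin{definition}
Let $V_i=\{q\in\R^2 : |q-p_i|=D_1(q)\le\rho\}$, and allocate each point to the first $V_i$ that contains it, if any. The cell $W_i$ is the support of the part of $\mu_r$ allocated to $i$. Sensor $i$ is idle if $W_i$ is empty. Otherwise we set
\[
R_i=\max_{q\in W_i}|q-p_i|,\qquad \delta_i=\min_{j\ne i}|p_j-p_i|.
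\]
The deployment is \emph{centroidal} if no sensor is idle and, for all $i$,
\begin{equation}\label{eq:cent}
\Big|\int_{W_i\setminus\{p_i\}}\omega(|q-p_i|)\,(q-p_i)\,d\mu_r\Big|\le G'(0)\,\mu_r(\{p_i\}).
\end{equation}
It is \emph{$K$-round}, with $K\ge1$, if $R_i\le K\delta_i$ for all $i$.
\end{definition}

The right-hand side of (\ref{eq:cent}) vanishes unless $\alpha=1$ and $r>0$. In all cases (\ref{eq:cent}) puts $p_i$ in the convex hull of $W_i$. The set allocated to a sensor is convex, so a cell consists of at most one segment, or one run of consecutive barycenters, from each edge.

\begin{theorem}\label{th:first}
Suppose that no sensor is idle and that each $p_i$ is a local minimizer of $\J_r$ when the other sensors are fixed. Then $\PP$ is centroidal. If $r=0$, then also $\mu_0(V_i\cap V_j)=0$ for $i\ne j$.
\end{theorem}

\begin{proof}
Freezing the allocation gives an upper bound for the loss that is exact at $\PP$. So $p_i$ locally minimizes $p\mapsto\int_{W_i}G(|q-p|)\,d\mu_r$, and the directional derivatives give (\ref{eq:cent}). For $r=0$ the same holds after adding to $W_i$, or removing from it, any measurable subset of $V_i\cap V_j$. The integrand of (\ref{eq:cent}) thus has zero integral on every such subset. It does not vanish on $V_i\cap V_j$, so this set is null.
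\end{proof}

For each $v\in\N$ we fix a positive $s_v\le\min\{1/2,\rho/3\}$ such that $\N\cap B(v,s_v)$ is a union of radii of this ball. We call them the \emph{radii at $v$}.

\section{Round Deployments\label{sec:round}}

In this section $0\le r\le1$, and $\PP$ is centroidal and $K$-round. The triangle inequality gives
\begin{equation}\label{eq:D2}
\frac{R_i}{2K}\le\frac{\delta_i}{2}\le D_2(q)\le(K+1)\delta_i\qquad(q\in W_i).
\end{equation}
So $D_2$ measures the local spacing. We show that a small value of $D_2$ propagates, first along an edge and then across a vertex. Note that $D_2\le\diam\N$ on $\N$.

\begin{theorem}\label{th:edge}
There is a constant $\eta\in(0,1)$ with the following property. Identify an edge $e$ with $[0,\ell]$ and let $d(y)=\min\{y,\ell-y\}$. If $D_2(y)\le t$ and $\sqrt r\le t\le\eta\,d(y)$ for some $y\in e$, then $D_2\le Ct$ on all of $e$.
\end{theorem}

\begin{proof}
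The distance from $x\in e$ to $\N\setminus e$ is at least $c\,d(x)$. By (\ref{eq:D2}), a demand point $x$ with $D_2(x)/d(x)$ small enough therefore belongs to a cell, and every cell containing it lies in $e$. The sensor of such a cell is on $e$. Call two sensors \emph{linked} if their cells lie in $e$ and are consecutive there.

Let $p<p'$ be linked, let $a=p'-p$, and suppose $d(p')\ge\Lambda(a+r)$ for a large constant $\Lambda$. The cell of $p'$ lies within $Ka$ of $p'$. Hence $D_2\le(K+2)(a+r)$ at the demand points that immediately follow it. So $p'$ is linked to a sensor $p''>p'$, and $a'=p''-p'\le C(a+r)$.

Endpoints aside, the cell of $p'$ consists of the demand points in $[p'-a/2,\,p'+a'/2]$. In (\ref{eq:cent}), replace $\mu_r$ by $\mu_0$ and then $\phi$ by $\phi(p')$. We obtain
\[
|G(a'/2)-G(a/2)|\le Cr(a+a')^{\alpha-1}+C(a+a')^{\alpha+1}.
\]
The left-hand side is at least $c|a'-a|(a+a')^{\alpha-1}$. Thus $|a'-a|\le C(a^2+r)$, and
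\begin{equation}\label{eq:gron}
a'^2+r\le(a^2+r)\exp(C(a+a')).
\end{equation}
The same holds in the opposite direction.

For small $\eta$, the cell of a demand point within $r$ of $y$ and the next cell give a linked pair within $Ct$ of $y$. Extend it to a chain in both directions. The gaps of the chain add up to at most $\ell$, so by (\ref{eq:gron}) they are all at most $C_1t$, with $C_1$ independent of $\eta$. The chain can be extended while its last sensor is in the interval $\{d\ge\Lambda(C_1+1)t\}$, which contains the initial pair if $\eta$ is small. So the chain comes within $Ct$ of both ends of $e$, and the claim follows.
\end{proof}

\begin{theorem}[Harnack Inequality]\label{th:harnack}
Every centroidal $K$-round deployment satisfies
\[
\max_{\N}D_2\le C\big(\min_{\N}D_2+\sqrt r\big)\qquad\text{and}\qquad\min_{\N}D_2\le C/m.
\]
In particular $D_1\le C(1/m+\sqrt r)$ on $\N$.
\end{theorem}

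\begin{proof}
Let $v$ be a vertex with $D_2(v)\le t$, where $t\ge\sqrt r$. We claim that $D_2\le Ct$ on every edge at $v$. Put $s=s_v/(1+8K)$ and $\sigma_0=t/\eta$. We may assume $\sigma_0\le s$, since otherwise the claim is trivial.

For an edge with unit direction $u$ at $v$, take the least $\sigma\in[\sigma_0,s]$ with $D_2(v+\sigma u)\le\eta\sigma$, or take $s$ if there is none. Number the edges so that these values are $\sigma_1\le\dots\le\sigma_n$. Then
\begin{equation}\label{eq:good}
D_2\le C_2\sigma_j\quad\text{on the $j$-th edge},
\end{equation}
by Theorem~\ref{th:edge} if $\sigma_j<s$ and trivially otherwise.

Fix $0\le j<n$ and let $U$ be the set of directions of the edges $j+1,\dots,n$. Put $a=C_3\sigma_j$, with $C_3$ large, and $b=\sigma_{j+1}/2$. Let $q=v+\sigma u\in W_i$, where $u\in U$ and $a\le\sigma\le b$. Then $\eta\sigma<D_2(q)\le2\sigma$, and (\ref{eq:D2}) gives
\[
\delta_i\ge\eta\sigma/(K+1),\qquad R_i\le4K\sigma .
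\]
Hence $W_i\subset B(v,s_v)$. Moreover $D_2\ge\delta_i/2>C_2\sigma_j$ on $W_i$, so by (\ref{eq:good}) the cell avoids the first $j$ edges. Theorem~\ref{th:cascade} in the appendix now gives $b\le Ca$. Thus $\sigma_{j+1}\le C\sigma_j$ for every $j$, and (\ref{eq:good}) proves the claim.

Let $\tau=\min_\N D_2$ be attained at $y$, and put $t=\tau+\sqrt r$. Either Theorem~\ref{th:edge} applies at $y$, or $y$ is within $t/\eta$ of a vertex. In both cases $D_2\le Ct$ at some vertex. Since $\N$ is connected, repeated use of the claim gives the first inequality.

For the second, (\ref{eq:D2}) shows that $\tau/(K+1)\le\delta_i\le\diam\N$ for all $i$. The open discs of center $p_i$ and radius $\delta_i/2$ are disjoint. Those with $\delta\le\delta_i<2\delta$ lie within $C\delta$ of $\N$, in a region of area at most $C\delta$. There are at most $C/\delta$ of them. Summing over dyadic $\delta$ gives $m\le C/\tau$.
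\end{proof}

\section{Deployment over a Collapsed Network\label{sec:coll}}

It remains to derive roundness from local optimality. In this section we use trial moves of positive length. The results hold on every connected network, and the first one includes the case $r=0$.

We begin with two estimates for $\alpha>1$. Fix a sensor of a centroidal deployment and drop its index. Write $z=q-p$, and let $D^-(q)$ be the minimum of $\rho$ and the distances from $q$ to the other sensors. If $p$ moves to $p+\xi$, the loss changes by
\[
\int_W\big(G(|z-\xi|)-G(|z|)\big)\,d\mu_r-X(\xi),
\]
where the gain from reallocation is
\[
X(\xi)=\int_W\big(G(|z-\xi|)-G(D^-)\big)_+d\mu_r+\int_{\N\setminus W}\big(G(D^-)-G(|z-\xi|)\big)_+d\mu_r .
\]
Let $|\xi|\le\diam\N$. The first-order Taylor remainder of $G(|z-\xi|)$ is at most $C|\xi|^2(|z|+|\xi|)^{\alpha-2}$, and the linear term integrates to zero by (\ref{eq:cent}). So if the move does not decrease the loss, then
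\begin{equation}\label{eq:stab}
X(\xi)\le C|\xi|^2\int_W(|z|+|\xi|)^{\alpha-2}d\mu_r .
\end{equation}

Suppose next that $\xi$ has length $\varepsilon$ and points towards some $q_0\in W$ with $|q_0-p|=R'\ge2\varepsilon$. On $B(q_0,\varepsilon/4)$ we have $D^-\ge R'-\varepsilon/4$ and $|z-\xi|\le R'-3\varepsilon/4$. Therefore
\begin{equation}\label{eq:pull}
X(\xi)\ge c\,\varepsilon R'^{\,\alpha-1}\mu_r\big(B(q_0,\varepsilon/4)\setminus W\big).
\end{equation}

\begin{theorem}\label{th:trial}
Let $0\le r\le1$ and let $\PP$ be centroidal. Assume one of the following:
\begin{description}
\item[i)] for each sensor, moving it to a farthest point of its cell does not decrease $\J_r$;
\item[ii)] $\alpha>1$, $\kappa\in(0,1]$ is fixed, and no sensor $i$ can decrease $\J_r$ by a move of length at most $\kappa\delta_i$.
\end{description}
Then $\PP$ is $C$-round. Consequently $D_1\le C(1/m+\sqrt r)$ on $\N$.
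\end{theorem}

\begin{proof}
Fix a sensor $p$, a nearest sensor $p+\delta n$ with $|n|=1$, and a farthest point $q_0$ of $W$. We may assume $R\ge2\delta$.

In case i), move $p$ to $q_0$. The points of $W$ can use $p+\delta n$, so by (\ref{eq:mass}) they lose at most $C\delta R^{\alpha-1}(R+r)$ in total. The points of $B(q_0,R/4)$ gain at least $cR^\alpha(R+r)$. Hence $R\le C\delta$.

In case ii), put $w=(|z|+\delta)^{\alpha-2}$ and $S=\int_Ww\,d\mu_r$. On $W$ we have $z\cdot n\le\min\{|z|,\delta/2\}$, so (\ref{eq:cent}) gives
\begin{equation}\label{eq:slab}
\int_W\omega(|z|)\,|z\cdot n|\,d\mu_r=2\int_W\omega(|z|)\,(z\cdot n)_+\,d\mu_r\le C\delta S.
\end{equation}
Let $n'$ be a unit normal to $n$ and take $\xi=\pm\kappa\delta n'$. We have $D^-\le|z-\delta n|$ and
\[
|z-\xi|^2-|z-\delta n|^2\ge-2z\cdot\xi-2\delta|z\cdot n|-\delta^2 .
\]
Where $|z|\ge2\delta$, both distances on the left are comparable to $|z|$, and $\omega(|z|)$ is comparable to $w$. Hence
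\[
X(\xi)+X(-\xi)\ge c\,\delta\int_{W\cap\{|z|\ge2\delta\}}w\,\big(2\kappa|z\cdot n'|-2|z\cdot n|-\delta\big)_+d\mu_r .
\]
By (\ref{eq:stab}) the left-hand side is at most $C\delta^2S$. Together with (\ref{eq:slab}) this controls both components of $z$, and
\[
\int_W(|z|+\delta)\,w\,d\mu_r\le C\delta S.
\]
By Markov's inequality, at least half of $S$ comes from $|z|\le C\delta$. So (\ref{eq:mass}) yields
\[
S\le C\delta^{\alpha-2}(\delta+r),\qquad\int_W|z|^{\alpha-1}d\mu_r\le C\delta^{\alpha-1}(\delta+r).
\]

Let $B=B(q_0,\kappa\delta/4)$. The last inequality bounds $R^{\alpha-1}\mu_r(B\cap W)$ by $C\delta^{\alpha-1}(\delta+r)$. By (\ref{eq:stab}) and (\ref{eq:pull}) with $\varepsilon=\kappa\delta$, the same bound holds for $R^{\alpha-1}\mu_r(B\setminus W)$. Since $\mu_r(B)\ge c(\delta+r)$ and $\alpha>1$, we get $R\le C\delta$. The last assertion follows from Theorem~\ref{th:harnack}.
\end{proof}

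Case i) is the removal and insertion comparison of quantization theory \cite{Gruber}, carried out inside one cell. Moves inside a cell are also among those used in \cite{SAS}. It leads to the following version of the first step.

\begin{theorem}\label{th:alg}
Let $0<r\le1/m$. Starting from any $\PP\in(\R^2)^m$, repeat the first of these moves that applies.
\begin{description}
\item[a)] If some $p_i$ does not minimize $p\mapsto\int_{W_i}G(|q-p|)\,d\mu_r$, move every such sensor to a minimizer.
\item[b)] If a sensor is idle, move it to a nearest unoccupied barycenter.
\item[c)] If moving a sensor to a farthest point of its cell decreases $\J_r$, make this move.
\end{description}
The procedure stops after finitely many moves. Project the sensors onto $\N$ and apply any second step that does not increase $\J_0$. The final loss is at most $C(1/m+\sqrt r)^\alpha$. For $r\le m^{-2}$ it is within a constant factor of the global optimum.
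\end{theorem}

\begin{proof}
There are at least $m$ barycenters, and each occupied one is allocated to a sensor that is not idle. So b) is possible whenever a sensor is idle.

Every move strictly decreases $\J_r$. For an allocation $\Pi$, let $\Phi(\Pi)$ be the least loss attainable with $\Pi$ frozen. A move a) from allocation $\Pi$ takes the loss from above $\Phi(\Pi)$ to at most $\Phi(\Pi)$. A move b) or c) takes it from $\Phi(\Pi)$ to below that value. Hence each of the finitely many allocations is the start of at most two moves.

The final deployment is centroidal and satisfies i) of Theorem~\ref{th:trial}. Remark~\ref{rem:cover} concludes the proof.
\end{proof}

\section{Deployment over a Full Network\label{sec:full}}

We now take $r=0$ and consider local optima in the ordinary sense, with no trial moves.

\subsection{Sensors Moving in $\R^2$}

\begin{definition}
A right-angle T is a point $v$ of an edge $e$ such that the line through $v$ perpendicular to $e$ contains nondegenerate segments of $\N$ on both sides of $v$.
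\end{definition}

A right-angle T requires two collinear edges and a third one perpendicular to them, so a generic network has none. Oblique crossings and oblique side roads do not by themselves produce one.

\begin{theorem}\label{th:main}
Let $\alpha>1$ and suppose that $\N$ has no right-angle T. There is a constant $C$ such that, for every $m\ge2$, every local minimizer $\PP$ of $\J_0$ on $(\R^2)^m$ without idle sensors satisfies
\[
\max_\N D_1\le\frac Cm\qquad\text{and}\qquad\J_0(\PP)\le C\min_{(\R^2)^m}\J_0 .
\]
\end{theorem}

\begin{proof}
By Theorems~\ref{th:first} and~\ref{th:harnack} and Remark~\ref{rem:cover}, it is enough to bound $R_i/\delta_i$.

\emph{Step 1: $\mu_0(W_i)\ge cR_i$ for every sensor.} Drop the index. Follow a simple path in $\N$ from a farthest point of $W$ to a point outside $W$, and let $q_0$ be the point where it first leaves $W$. If $|q_0-p|<R/2$, the path has covered a length $R/2$ inside $W$, and we are done.

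Otherwise, use $\mu_0(B(q_0,\varepsilon/4)\setminus W)\ge c\varepsilon$ in (\ref{eq:pull}) and let $\varepsilon\to0$ in (\ref{eq:stab}). This gives $\int_W|z|^{\alpha-2}d\mu_0\ge cR^{\alpha-1}$. Since $\alpha>1$, we also have
\begin{equation}\label{eq:near}
\int_{\{|z|\le t\}}|z|^{\alpha-2}d\mu_0\le Ct^{\alpha-1}.
\end{equation}
So half of the integral over $W$ comes from $cR\le|z|\le R$, and the claim follows.

\medskip
From now on we consider a sequence of local minimizers without idle sensors, with $m$ allowed to vary, and we pass to subsequences freely. An \emph{anchor} is a choice of one sensor $i$ in each term such that $\delta_i=o(R_i)$. We must show that there is no anchor.

\emph{Step 2: the shape of an anchor.} We claim that for an anchor $i$ there is a fixed line $L$ with these properties:
\begin{description}
\item[i)] $W_i\cap L$ contains nondegenerate segments on both sides of the projection of $p_i$ on $L$, at distance at least $cR_i$ from it;
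\item[ii)] $\dist(p_i,L)=O(\delta_i)$;
\item[iii)] if $l\ne i$ and $|p_l-p_i|=o(R_i)$, then $p_l-p_i$ is asymptotically normal to $L$.
\end{description}

For $l\ne i$ write $p_l-p_i=d\,n$ with $d>0$ and $|n|=1$. Since $z\cdot n\le d/2$ on $W_i$, equations (\ref{eq:cent}) and (\ref{eq:near}) give
\[
\int_{W_i}\omega(|z|)\,|z\cdot n|\,d\mu_0\le Cd\,R_i^{\alpha-1}.
\]
We may assume that the segment contributed to $W_i$ by each edge is either \emph{long}, of length at least $cR_i$, or has length $o(R_i)$. By Step~1 some segment is long. A long segment has a subsegment of length $cR_i$ on which $\omega(|z|)\ge cR_i^{\alpha-2}$. As $z\cdot n$ is affine, it follows that
\begin{equation}\label{eq:flat}
|z\cdot n|\le Cd\quad\text{on every long segment.}
\end{equation}

Apply this to a nearest sensor, assuming that $n$ and $p_i$ converge. All long segments then lie on the line $L$ through $\lim p_i$ normal to $\lim n$. Applied to any $l$, (\ref{eq:flat}) gives iii).

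Now consider the component along $L$ of the integrand in (\ref{eq:cent}). Its absolute value has integral at least $cR_i^\alpha$ on the long segments, and $o(R_i^\alpha)$ on the others. Its integral is zero, so each sign contributes at least $cR_i^\alpha$ on the long segments. This proves i). Finally, by i) and affinity, (\ref{eq:flat}) also holds at the projection of $p_i$ on $L$. For the nearest sensor this gives ii).

By convexity, $V_i$ contains the whole segment of $L$ of half-length $cR_i$ around that projection. We call this segment the \emph{bar} of $i$.

\emph{Step 3: if $i$ is an anchor, $l\ne i$ and $|p_l-p_i|=o(R_i)$, then $R_l=O(|p_l-p_i|)$.} Otherwise $|p_l-p_i|=o(R_l)$ along a subsequence, and $l$ is an anchor too. By ii) and iii), the two anchors have the same line $L$. Their bars overlap in a segment, so $L$ is the bisector of $p_i$ and $p_l$. Then $W_i\cap L\subset V_i\cap V_l$, against Theorem~\ref{th:first}.

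\emph{Step 4: an oblique edge leaves the bar.} Suppose that $i$ is an anchor. Let $j$ be a nearest sensor and $\delta=\delta_i$. Take $\lim p_i$ as the origin and $L$ horizontal, with $(p_j-p_i)/\delta$ tending to the upward direction.

The projection of $p_j$ on $L$ lies on the bar, so $p_j$ is at least as far from $L$ as $p_i$. It is also higher than $p_i$, and hence it is strictly above $L$. So $W_j$ contains a point strictly above $L$. By Step~3 this point is within $O(\delta)$ of $p_i$, and by ii) its height is $O(\delta)$. It tends to the origin, so the origin is in $\N$ and the point lies on a radius that enters the open upper half-plane. It is therefore within $O(\delta)$ of the origin.

We conclude that $|p_i|=O(\delta)$ and $D_2(0)=O(\delta)$, and that the set $U$ of directions of such upward radii is not empty. By i), $L$ contains segments of $\N$ on both sides of the origin. There is no right-angle T, so \emph{no radius at the origin is vertical}.

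\emph{Step 5: a cascade appears.} Choose scales with $\delta=o(a)$, $a=o(b)$ and $b=o(R_i)$. Take any sequence of points $q=\sigma u\in W_l$ with $u\in U$ and $a\le\sigma\le b$.

The point $q$ is closer to $p_j$ than to $p_i$, so $l\ne i$. Also $|p_l|\le3\sigma$, so by iii) $p_l$ is within $o(\sigma)$ of the vertical axis. As $u$ is not vertical, $R_l\ge|q-p_l|\ge c\sigma$. By Step~3, both $R_l$ and $|p_l|$ are then of order exactly $\sigma$. Since $|q-p_l|\le|q-p_i|=\sigma+o(\sigma)$, the sensor $p_l$ is above $L$.

The convex set $V_l$ has $p_l$ in its interior, and this interior misses the bar of $i$, which is much longer than $\sigma$. So $W_l$ has no point below $L$. By Theorem~\ref{th:first} it contains no segment of $L$. Hence $W_l$ lies on the radii with directions in $U$.

Finally, $\delta_l/\sigma$ stays away from zero. Otherwise $l$ would be an anchor along a subsequence. Its line would be a fixed line within $o(\sigma)$ of $p_l$, hence the vertical axis. By i), this axis would contain a segment of $\N$ within $O(\sigma)$ of the origin, against Step~4.

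These conclusions hold for every sequence of points $q$. So there is one $K$ for which the hypotheses of Theorem~\ref{th:cascade} hold in all late terms. That theorem bounds $b/a$, which is a contradiction.
\end{proof}

\begin{remark}
Idle sensors have to be discounted, because a sensor far from the network does not affect the loss. Deleting them from a local minimizer leaves a local minimizer. So the bound on $D_1$ holds in general with $m$ replaced by the number of sensors that are not idle. A strict local minimizer has no idle sensor.
\end{remark}

\subsection{Sensors Moving on the Network}

The proof above uses the centroid condition and (\ref{eq:stab}) in directions transverse to the edges. Without this freedom the conclusion fails.

\begin{definition}
Split the edges into two nonempty classes, with unions $A$ and $B$. We call $A$ a trap if, at each vertex $v\in A\cap B$, some nonnegative combination $w\ne0$ of the directions of the edges of $A$ leaving $v$ satisfies $w\cdot u\ge0$ for the direction $u$ of every edge leaving $v$.
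\end{definition}

One side of an acute or right angle is a trap. So is the union of the inner streets of a rectangular grid. So is the boundary of a triangulation of four or more points in general position, with $w$ along the bisector at each corner. In a single triangle the longest side is a trap.

\begin{theorem}\label{th:trap}
Let $\alpha\ge1$ and suppose that $\N$ has a trap. For all large $m$, $\J_0$ has a local minimizer on $\N^m$ without idle sensors whose loss is at least $c$. This is at least $cm^\alpha$ times the optimum.
\end{theorem}

\begin{proof}
Let $c_n$ be the least loss of $n$ sensors on $B$ when every point of $A$ also counts as a sensor. Then $0<c_n<c_{n-1}$. Fix a large $n$, let $m\ge2n$, and let $\PP$ minimize $\J_0$ on $A^{m-n}\times B^n$. Its sensors are distinct, since a duplicate could be moved with a strict gain. As they lie on $\N$, none is idle.

We have $\J_0(\PP)\ge c_n$, and $\J_0(\PP)\to c_n$ as $m\to\infty$. So for large $m$ none of the last $n$ sensors is in $A$, as that would force $\J_0(\PP)\ge c_{n-1}$.

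We also have $\J_0(\PP)\le Cn^{-\alpha}$. Since $D_1$ is Lipschitz, for large $n$ this gives $\max_\N D_1<s_v$ for every vertex $v$. Suppose that one of the first $m-n$ sensors is at a vertex $v\in A\cap B$. Its cell $W$ lies on the radii at $v$ and contains an initial piece of each. Hence the vector
\[
F=\int_W\omega(|q-v|)(q-v)\,d\mu_0
\]
satisfies $F\cdot w>0$. Then $F\cdot u>0$ for the direction $u$ of some edge of $A$. Moving the sensor along this edge decreases the loss, a contradiction.

Thus no sensor is in $A\cap B$. So $A^{m-n}\times B^n$ is a neighborhood of $\PP$ in $\N^m$, and $\PP$ is a local minimizer.
\end{proof}

\section{A case study\label{sec:case}}

We take $\phi=1$ and $f(x)=-x^2$ on three small networks.

\subsection{An acute angle}

Join the origin to $(2,1)$ and to $(2,-1)$. By Theorem~\ref{th:trap}, local optima on this network can lose a factor of order $m^2$. By Theorem~\ref{th:main}, local optima in the plane lose a bounded factor.

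Now put $p_i=((2i-1)/m,\,0)$ for $i=1,\dots,m$. This deployment is centroidal for $r=0$, and its loss is bounded away from zero. So Theorem~\ref{th:main} does not extend to all critical points.

Collapse each edge into a number of barycenters that is a multiple of $m$. The deployment is still centroidal and has no ties, so it becomes a strict local minimizer of $\J_r$. Thus collapsing creates bad local optima for arbitrarily small meshes. This is why section~\ref{sec:coll} needs trial moves.

\subsection{A right-angle T}

Take the bar $[-1,1]\times\{0\}$ and the stem $\{0\}\times[0,1]$. Let $\PP$ be optimal among the deployments on the stem. Its sensors are distinct, and the lowest one, $p_1$, is strictly the nearest sensor to every point of the bar. This remains true for nearby deployments in the plane, so for them the bar contributes $2/3+2|p_1|^2$ to the loss.

Projecting the sensors onto the stem increases neither this term nor the loss on the stem. So $\PP$ is a local minimizer in the plane, with no idle sensor and with loss at least $2/3$ for every $m$. The hypothesis on the network in Theorem~\ref{th:main} cannot be dropped.

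\subsection{A collapsed segment}

Let $M\le h^2$ and $n=M+h^2$, and place unit masses at the half-integers of $[0,n]$. Form $M$ cells of size $1$, followed by cells of sizes $1,2,\dots,h,\dots,2,1$. Put a sensor at the center of each, so that $m=M+2h-1$. We check both hypotheses of Theorem~\ref{th:trial}, with $\kappa=1/3$.

By projection it suffices to consider moves along the line, and these preserve the order of the sensors. Up to a constant and two end terms, the loss is the sum over the gaps of $a^3/12+a\dist(z,\mathbb Z)^2$, where $a$ is the length of the gap and $z$ its midpoint. After a move of length at most $1/2$ the old allocation is still optimal, so such a move gains nothing. This settles the cells of size $1$.

For the cell of size $h$, a longer move adds more than $(h-1/2)/8$ to the cubic terms. This is all that its other two terms can save. For a cell of size $j$ with $1<j<h$, write the adjacent gaps as $j-y$ and $j+y$. The variable part of the loss is
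\[
jy^2/2+2j\dist\big((1-y)/2,\mathbb Z\big)^2,
\]
and it is least at the present value $|y|=1/2$.

Rescale the segment to unit length, so that $r=1/n$. A fixed fraction of it is covered by cells of length at least $c\sqrt r$. The loss is thus at least $cr$, which is $cm^2r$ times the optimum. Hence the term $\sqrt r$ in Theorems~\ref{th:trial} and~\ref{th:alg} is sharp, and a guaranteed constant factor requires a mesh of order $m^{-2}$.

\section{Conclusions and Future Works\label{sec:concl}}

On a connected network without a right-angle T, letting the sensors move in the plane bounds the price of every local optimum without idle sensors, independently of their number. On the network itself this price can grow like $m^\alpha$. With one trial move per sensor and a mesh of order $m^{-2}$, the two-step procedure of \cite{GGP} has a constant-factor guarantee on every connected network.

Several questions remain open. Our constants depend on the network, and the one in Theorem~\ref{th:main} comes from a compactness argument. It would be useful to know their true dependence on the angles and on the number of junctions. We have not bounded the number of moves in Theorem~\ref{th:alg} by a polynomial. Finally, the case $\alpha=1$ is covered by Theorem~\ref{th:alg} but not by Theorem~\ref{th:main}.

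\appendix
\section{Cascades at a Junction}

The following theorem does not assume roundness.

\begin{theorem}\label{th:cascade}
Take a point $v\in\N$ as the origin, and let $U$ be a nonempty set of directions of radii at $v$. Let $\PP$ be centroidal, $K\ge1$, $r\le a\le b\le s_v$ and $D_2(0)\le a$. Suppose that, whenever $\sigma u\in W_i$ with $u\in U$ and $a\le\sigma\le b$,
\begin{description}
\item[i)] $\delta_i\ge\sigma/K$ and $R_i\le K\sigma$;
\item[ii)] $W_i$ lies on the radii with directions in $U$.
\end{description}
Then $b\le Ca$, where $C$ depends only on $\N,\phi,f,v$ and $K$.
\end{theorem}

\begin{proof}
\emph{Step 1: geometry at one scale.} Let $q=\sigma u\in W_i$ with $u\in U$ and $24K^2a\le\sigma\le b$. Two sensors lie in $B(0,a)$, so $\delta_i\le|p_i|+a$ and $|q-p_i|\le\sigma+a$. Using i) and $2\sigma\,p_i\cdot u=\sigma^2+|p_i|^2-|q-p_i|^2$, we get
\begin{equation}\label{eq:pos}
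\frac{\sigma}{2K}\le|p_i|\le3\sigma,\qquad p_i\cdot u\ge c_1\sigma,\qquad c_1=\frac1{16K^2}.
\end{equation}
Every $q'\in W_i$ satisfies $|p_i|\le2|q'|+a$. With i), this gives $c\sigma\le|q'|\le C\sigma$. The sensors that serve a dyadic range $[\sigma,2\sigma]\subset[24K^2a,b]$ of these radii are $\sigma/K$-separated and lie in $B(0,6\sigma)$. So there are at most $C$ of them.

Define
\[
h(q)=|q|^2-D_1(q)^2=\max_i\big(2p_i\cdot q-|p_i|^2\big).
\]
Let $a'$ be a large constant multiple of $a$; we may assume $a'<b$. For $\tau\in[a',b]$, apply (\ref{eq:pos}) at a demand point $\sigma u$ with $c_1\tau/18\le\sigma\le c_1\tau/9$. It gives $h(\tau u)\ge2c_1\sigma\tau-9\sigma^2\ge c_1^2\tau^2/18$. Thus
\begin{equation}\label{eq:h}
c|q|^2\le h(q)\le|q|^2\quad\text{on}\quad\Omega=\{\sigma u : u\in U,\ a'\le\sigma\le b\}.
\end{equation}

\emph{Step 2: an exact derivative.} Let $\beta=(\alpha+1)/2$. For $q\in\Omega$, let $p$ be the sensor to which $q$ is allocated, and set
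\[
\psi(q)=h(q)^{-\beta}\,|q-p|^{\alpha-2}\;p\cdot(q-p),
\]
with $\psi(q)=0$ if $q=p$. By (\ref{eq:h}), $|\psi(q)|\le C/|q|$. Along a radius, the Lipschitz function $\zeta(\sigma)=D_1(\sigma u)/\sigma$ satisfies $\zeta\zeta'=p\cdot(q-p)/\sigma^3$ almost everywhere. Since $h=\sigma^2(1-\zeta^2)$, all powers of $\sigma$ cancel and
\begin{equation}\label{eq:exact}
\psi(\sigma u)=\frac{\zeta^{\alpha-1}\zeta'}{(1-\zeta^2)^{\beta}}=\frac{d}{d\sigma}\int_0^{\zeta(\sigma)}\frac{y^{\alpha-1}}{(1-y^2)^\beta}\,dy .
\end{equation}
By (\ref{eq:h}), $\zeta^2\le1-c$. So $\int_{a'}^b\psi(\sigma u)\,d\sigma$ is bounded, however large $b/a'$ is.

Along a radius, the weight $k(D_1)\phi$ differs from a constant by at most $C\sigma$. Hence $\int_\Omega\psi\,k(D_1)\,d\mu_0$ is bounded too.

Now let $r>0$. A dyadic range contains at most $C$ runs of barycenters. Along the segment spanned by a run, $p$ is constant and $\psi\,k(D_1)$ has total variation at most $C/\sigma$. The remaining pieces have total length at most $Cr$. So replacing $\mu_0$ by $\mu_r$ changes the integral over the range by at most $Cr/\sigma$. These errors have a bounded sum, because $r\le a$.

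Let $I$ be the set of sensors whose cells lie in $\Omega$. By Step~1 and ii), their cells contain all demand points of $\Omega$ with $Ca'\le|q|\le b/C$. The integral of $|\psi|$ over the other points of $\Omega$ is bounded. Therefore
\begin{equation}\label{eq:budget}
\sum_{i\in I}\int_{W_i}\psi\,k(D_1)\,d\mu_r\ge-C.
\end{equation}

\emph{Step 3: every scale contributes with the same sign.} Fix $i\in I$, and write $p=p_i$ and $g(q)=p\cdot(q-p)$. On $W_i$ we have
\[
h=|p|^2+2g,\qquad\psi\,k(D_1)=h^{-\beta}\,\omega(D_1)\,g .
\]
By (\ref{eq:cent}), the integral of $|p|^{-2\beta}\omega(D_1)g$ over $W_i$ is zero. The only exception is $\alpha=1$, $r>0$, when it is at most $Cr/|p|$ in absolute value. These errors have a bounded sum over $I$. Subtracting from (\ref{eq:budget}), we obtain
\begin{equation}\label{eq:diss}
\sum_{i\in I}\int_{W_i}\omega(D_1)\,g\,\Big(|p|^{-2\beta}-\big(|p|^2+2g\big)^{-\beta}\Big)\,d\mu_r\le C .
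\end{equation}
The integrand is nonnegative. By the mean value theorem, at $|q|=\sigma$ it is at least $c\,\sigma^{-\alpha-3}\omega(D_1)g^2$.

Take a dyadic range $[\sigma,2\sigma]\subset[Ca',b/C]$ on one of the radii. At most $C$ sensors serve it, so one of them serves a part of length at least $c\sigma$. On this part $g$ is affine, with slope at least $c_1\sigma$ by (\ref{eq:pos}). Hence $|g|\ge c\sigma^2$ on a set of mass at least $c\sigma$. On this set $c\sigma\le D_1\le C\sigma$, because $|g|\le|p|D_1$. The range therefore contributes at least
\[
c\,\sigma^{-\alpha-3}\cdot\sigma^{\alpha-2}\cdot\sigma^4\cdot\sigma=c
\]
to (\ref{eq:diss}). So the number of disjoint such ranges is bounded, and $b\le Ca$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Allard} W.~K. Allard. On the first variation of a varifold. \emph{Ann. of Math.}, 95, 1972.
\bibitem{Arya} V.~Arya, N.~Garg, R.~Khandekar, A.~Meyerson, K.~Munagala, and V.~Pandit. Local search heuristics for $k$-median and facility location problems. \emph{SIAM J. Comput.}, 33, 2004.
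\bibitem{CGI} E.~Caglioti, F.~Golse, and M.~Iacobelli. A gradient flow approach to quantization of measures. \emph{Math. Models Methods Appl. Sci.}, 25, 2015.
\bibitem{CMB} J.~Cort\'es, S.~Mart\'inez, and F.~Bullo. Spatially-distributed coverage optimization and control with limited-range interactions. \emph{ESAIM Control Optim. Calc. Var.}, 11, 2005.
\bibitem{CMKB} J.~Cort\'es, S.~Mart\'inez, T.~Karatas, and F.~Bullo. Coverage control for mobile sensing networks. \emph{IEEE Trans. Robot. Autom.}, 20, 2004.
\bibitem{DFG} Q.~Du, V.~Faber, and M.~Gunzburger. Centroidal Voronoi tessellations: applications and algorithms. \emph{SIAM Rev.}, 41, 1999.
\bibitem{GL} S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Math. 1730, Springer, 2000.
\bibitem{GGP} L.~Greco, M.~Gaeta, and B.~Piccoli. Sensor deployment for network-like environments. arXiv:1006.3542, 2010.
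\bibitem{Gruber} P.~M. Gruber. Optimum quantization and its applications. \emph{Adv. Math.}, 186, 2004.
\bibitem{Kanungo} T.~Kanungo, D.~M. Mount, N.~S. Netanyahu, C.~D. Piatko, R.~Silverman, and A.~Y. Wu. A local search approximation algorithm for $k$-means clustering. \emph{Comput. Geom.}, 28, 2004.
\bibitem{Kieffer} J.~C. Kieffer. Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. \emph{IEEE Trans. Inform. Theory}, 29, 1983.
\bibitem{Lloyd} S.~P. Lloyd. Least squares quantization in PCM. \emph{IEEE Trans. Inform. Theory}, 28, 1982.
\bibitem{QZC} W.~Qian, Y.~Zhang, and Y.~Chen. Structures of spurious local minima in $k$-means. arXiv:2002.06694, 2020.
\bibitem{SAS} A.~Sadeghi, A.~B. Asghar, and S.~L. Smith. Approximation algorithms for distributed multi-robot coverage in non-convex environments. arXiv:2005.02471, 2020.
\end{thebibliography}

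\end{document}
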